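\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}

\title{The price of stable sparsity in adversarially robust ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
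Sparse local Lipschitz analysis certifies a ReLU network at an input by deleting the neurons that stay inactive on the whole perturbation ball and studying the \emph{reduced model} that remains. We ask how small this model can be when both the network and the deleted neurons are chosen optimally. Consider $n$ labeled points whose classes are $2\rho$ apart, and Euclidean perturbations of size $\nu<\rho$, with $\nu/\rho$ fixed. We construct binary samples in dimension $O(\log n)$ on which every robust network, whatever its width, depth and weights, has reduced models of size $n^{\Omega(\nu^2/\rho^2)}$. Yet a one-hidden-layer network classifies these samples with robust radius $\rho/2$, and only a constant number of its neurons fire at each perturbed input. Conversely, every binary sample admits a robust network with reduced models of size $n^{O(\nu^2/\rho^2)}$, up to factors polynomial in the dimension. This determines the exponent up to an absolute constant. For real-valued samples we attain the exponent $O(\nu/\rho)$.
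\end{abstract}

\section{Introduction}

The predictions of an accurate neural network can often be changed by small perturbations of its input \cite{szegedy}. A robustness certificate rules this out within a given radius. The simplest certificates divide the classification margin by the product of the operator norms of the layers \cite{tsuzuku}. They charge every input for every neuron, although many neurons play no role near a given input.

Muthukumar and Sulam \cite{ms22} take advantage of this through \emph{sparse local Lipschitzness} (SLL). At each input they find neurons that cannot be activated within some radius, and they replace the network by the smaller nonlinear model formed by the other neurons. Both their certificate and their robust generalization bound rest on this reduction. Stably inactive neurons are also used in certified training \cite{huang,xiao} and in standard generalization bounds \cite{ms23}.

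In these methods, a larger radius leaves fewer neurons to delete. One may hope that better training or sharper analysis would make this loss negligible. There is some reason for that hope: without perturbations, $n$ points in a fixed dimension can be memorized by a network that needs only $O(\log n)$ operations at each of them \cite{koyuncu}.

We show that a polynomial loss is unavoidable, even when the perturbation is an arbitrarily small fixed fraction of the distance between the classes. For binary inputs, we find the order of its exponent.

\subsection{Outline}
Section~\ref{sec:setting} defines the size of a reduced model, and Section~\ref{sec:contrib} describes the results. We prove the lower bound in Section~\ref{sec:lower} and give the matching construction in Section~\ref{sec:upper}. Section~\ref{sec:concl} lists what remains open. Auxiliary proofs are in Appendix~\ref{sec:app}.

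\subsection{Notation}
Vectors and matrices are bold, $[m]=\{1,\dots,m\}$, and $\sigma(s)=\max\{s,0\}$. Superscripts on weights and on sets of neurons index layers. The closed ball of radius $\nu$ around $\x$ is $\cB_\nu(\x)$, and it is Euclidean unless stated otherwise. For a finite set $\Omega$, the symbols $\E_\Omega$ and $\Pr_\Omega$ refer to its uniform distribution. A subscript on $O$, $\Omega$ or $\Theta$ indicates what the implied constant may depend on.

\section{Robust Classification with Reduced Models}\label{sec:setting}

\subsection{Adversarial Robustness}
A sample consists of $n$ distinct points of $\R^d$ with labels in $\{-1,+1\}$, both of which occur. It is \emph{$\rho$-separated} if points with different labels are at distance at least $2\rho$, and \emph{binary} if it lies in $\{0,1\}^d$. A predictor $h:\R^d\to\R$ predicts $+1$ where $h>0$ and $-1$ elsewhere. It is \emph{$\nu$-robust} at $(\x,y)$ if it predicts $y$ throughout $\cB_\nu(\x)$.

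Robust predictors exist whenever $\nu<\rho$. The quantities studied below do not change when the sample and the radii are rescaled together, so the relevant parameter is
\[
\tau:=\rho^2/\nu^2>1 .
\]
In particular, a binary sample can be moved into the unit ball, which is the input space of \cite{ms22}.

\subsection{Feedforward Networks and Their Reductions}
A network with $K\ge1$ hidden layers computes
\[
h(\z)=\W^{K+1}\sigma\big(\W^K\cdots\sigma(\W^1\z+\bb^1)\cdots+\bb^K\big)+b^{K+1},
\]
with arbitrary real weights and biases. We name hidden neurons by elements of $\cN=[K]\times\mathbb N$, the first coordinate being the layer. A network \emph{on} a finite set $U\subset\cN$ has the neurons $U^k$, possibly none, in layer $k$. Its number of parameters is
\[
\mathrm{size}_d(U):=\sum_{k=1}^{K+1}|U^k|\,\big(|U^{k-1}|+1\big),\qquad |U^0|:=d,\quad |U^{K+1}|:=1 .
\]
Names that $h$ does not use are regarded as neurons with zero weights and bias. For any finite $U\subset\cN$, we write $h_U$ for the network obtained by deleting all hidden neurons outside $U$. A neuron is \emph{active} if its output is positive, and $A(\z)$ is the set of hidden neurons of $h$ active at $\z$.

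\begin{definition}[Reduced size]
The reduced model of $h$ at $\x$ and radius $\nu$ is $h_{J_\nu(\x)}$, and its size is $P_\nu(h,\x)$, where
\[
J_\nu(\x):=\bigcup_{\z\in\cB_\nu(\x)}A(\z),\qquad P_\nu(h,\x):=\mathrm{size}_d\big(J_\nu(\x)\big).
\]
\end{definition}

This is the smallest model that any analysis of inactive neurons can produce. For example, let $h$ have widths $d^k$. If the sparse local radius of \cite{ms22} at $\x$ is at least $\nu$ for sparsity levels $s^1,\dots,s^K$, then $s^k$ neurons of layer $k$ are inactive on $\cB_\nu(\x)$. Hence, with $d^0=d$, $d^{K+1}=1$ and $s^0=s^{K+1}=0$,
\begin{equation}\label{eq:sll}
\sum_{k=1}^{K+1}(d^k-s^k)(d^{k-1}-s^{k-1}+1)\ \ge\ P_\nu(h,\x).
\end{equation}
The same holds when their robust local radius with respect to parameters is positive at adversarial energy $\nu$.

Counting neurons in place of parameters changes our exponents by at most a factor of two, because $|J|\le \mathrm{size}_d(J)\le(|J|+1)(|J|+d+1)$.

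\section{Contributions}\label{sec:contrib}

Our main result is a lower bound (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). For every $\tau>1$, there are binary samples in dimension $O_\tau(\log n)$ on which every $\nu$-robust network satisfies
\[
P_\nu(h,\x)\ \ge\ c_\tau\max\left\{\frac{n^{1/(4\tau)}}{K\log n},\ \frac{n^{1/(8\tau)}}{\sqrt{\log n}}\right\}
\]
at a constant fraction of the sample. Nothing is assumed about the width, the weights, the Lipschitz constant, or the behavior of the network away from the perturbation balls.

The cause is the requirement that the inactive set be \emph{stable}. On the same samples, a one-hidden-layer network is robust at radius $\rho/2$ and has fewer than $6\tau$ active neurons at every point of those balls (Proposition~\ref{prop:shallow}). At radius $\nu/3$ its reduced models have at most $2\tau$ neurons. Tripling the radius therefore raises the best possible number of retained neurons from a constant to a power of $n$.

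We then show that the order of the exponent is correct (Theorem~\ref{thm:upper}). Every $\rho$-separated binary sample has a $\nu$-robust network of depth $O(\tau)$ with
\[
P_\nu(h,\x)=O_\tau\big(d^2+d\,n^{1/(\lceil\tau\rceil-1)}\log n\big)
\]
at all sample points. For real-valued samples, the construction gives the exponent $1/(\lceil\sqrt\tau\rceil-1)$, which does not match the lower bound. For $\ell_1$ perturbations, with small reduced models required on the whole cube, we also find the leading constant: the exponent is $(1+o(1))\,\nu/\rho$ as $\nu/\rho\to0$ (Proposition~\ref{prop:l1}).

\section{Lower Bound on the Reduced Size}\label{sec:lower}

\subsection{A Sample Built from Hidden Atoms}\label{sec:sample}

The sample is assembled from a dictionary of nearly orthogonal atoms. The following standard fact is proved in Appendix~\ref{app:atoms}.

\begin{lemma}\label{lem:atoms}
For $D\ge2$ and $0<\mu<1$, let $w=\lceil 12\mu^{-1}\ln D\rceil$ and $L=\lceil2/\mu\rceil w$. There are $\vv_1,\dots,\vv_D\in\{0,1\}^L$, each with $w$ ones, such that $\langle\vv_\alpha,\vv_\beta\rangle\le\mu w$ for $\alpha\ne\beta$.
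\end{lemma}

Let $D$ be even, and split $[D]$ into halves $\Sigma_+$ and $\Sigma_-$. The split will be chosen in Lemma~\ref{lem:split}. Inputs have $m\ge2$ blocks of length $L$. A sample point with label $y$ has one zero block, its \emph{hole}, and an atom indexed by $\Sigma_y$ in each other block. We include all such points, so that
\[
n=2m(D/2)^{m-1},\qquad d=mL .
\]
Each point has $(m-1)w$ ones, and points with different labels have inner product at most $(m-1)\mu w$. Any two such points therefore satisfy
\begin{equation}\label{eq:sep}
\|\x-\x'\|_2^2=\|\x-\x'\|_1\ \ge\ 2(m-1)(1-\mu)w .
\end{equation}

The adversary will fill the hole with an arbitrary atom. For a word $a\in[D]^m$, put
\[
\z_a:=\lambda\,(\vv_{a_1},\dots,\vv_{a_m}),\qquad \lambda:=1-\tfrac1m,\qquad \nu^2:=\tfrac{m-1}{m}\,w .
\]
Suppose that $\x$ has its hole in block $j$ and the atom $\vv_{a_i}$ in each block $i\ne j$. Whatever the value of $a_j$,
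\begin{equation}\label{eq:line}
\|\z_a-\x\|_2^2=(m-1)(1-\lambda)^2w+\lambda^2w=\nu^2 .
\end{equation}
By \eqref{eq:sep}, the sample is $\rho$-separated whenever $\rho^2/\nu^2\le m(1-\mu)/2$.

We pass from one class to the other a block at a time, as in the hybrid argument of cryptography \cite{gm}. The intermediate sets of words are
\[
\Omega_i:=\Sigma_-^{\,i}\times\Sigma_+^{\,m-i},\qquad i=0,\dots,m .
\]
A small network cannot tell $\Sigma_+$ from $\Sigma_-$. If $h$ had small reduced models around all intermediate words, its predictions could not change from $\Omega_0$ to $\Omega_m$.

However, we only know that $h$ is small near the sample, and the intermediate words are in general far from it. We will therefore extend the \emph{active sets} of $h$ from each class to the other. The extended sets need not be the true active sets, since further neurons may fire. The next lemma lets us compare them with the true ones regardless.

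\subsection{Witnesses and Their Order}

Order $\cN$ by layer, and within a layer by index. For distinct finite sets $T,T'\subset\cN$, write $T\prec T'$ if the first element of their symmetric difference lies in $T'$. The relations $T\prec T'$ and $T'\prec T$ cannot both hold.

\begin{definition}[Witness]
A finite set $T\subset\cN$ is a witness for the label $y$ at $\z$, in the network $h$, if every neuron of $T$ is active in $h_T$ at $\z$ and $h_T$ predicts $y$ at $\z$.
\end{definition}

\begin{lemma}\label{lem:witness}
Suppose that $h$ predicts $y$ at $\z$.
\begin{enumerate}
\item[(a)] If $U\supseteq A(\z)$, then $h_U$ and $h$ have the same active set and the same output at $\z$. In particular, $A(\z)$ is a witness for $y$, and not for $-y$.
\item[(b)] Every witness $T$ for $-y$ at $\z$ satisfies $T\prec A(\z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Deleting neurons whose output is zero changes no later pre-activation. This gives (a), by induction on the layers.

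For (b), part (a) shows that $T\neq A(\z)$. Let $k$ be the first layer in which the two sets differ. In earlier layers, $h_T$ retains exactly the active neurons of $h$. Each neuron of $T^k$ thus has the same pre-activation in $h_T$ as in $h$. That value is positive because $T$ is a witness. So $T^k\subsetneq A(\z)^k$, and $T\prec A(\z)$.
\end{proof}

\subsection{Simple Maps and a Balanced Split}

Fix positive integers $P$ and $K$. The following notion does not depend on $h$ or on the split.

\begin{definition}[Simple map]
A map $F$ from $[D]$ to finite subsets of $\cN$ is simple if there are a set $U$ with $\mathrm{size}_L(U)\le P$ and a network $g:\R^L\to\R$ on $U$ such that, for every $\alpha$, the active set of $g$ at $\vv_\alpha$ is $F(\alpha)$. We say that $U$ carries $F$.
\end{definition}

A carrier has at most $P$ neurons. The class of simple maps is invariant under \emph{renamings}, by which we mean permutations of $\cN$ that preserve layers. This invariance will keep the width of $h$ out of all our counts.

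\begin{lemma}\label{lem:count}
Suppose that $22PK\le D$.
\begin{enumerate}
\item[(a)] Fix $U$ with $\mathrm{size}_L(U)\le P$ and sets $T_1,\dots,T_D\subseteq U$. For a network $g$ on $U$, list the active set and the prediction of $g_{T_\alpha}$ at $\vv_\alpha$, for all $\alpha\in[D]$. At most $D^{4PK}$ such lists occur.
\item[(b)] If $V\subset\cN$ and $|V|<D^2$, there are at most $D^{6PK}$ pairs $(U,F)$ such that $U\subseteq V$ carries the simple map $F$.
\end{enumerate}
\end{lemma}

This is the sign-pattern count of \cite{bhlm}, and Appendix~\ref{app:count} gives the details. We now set
\begin{equation}\label{eq:params}
\eta:=2^{-m-5},\qquad Q:=\frac{\eta^2\sqrt D}{24\ln D},\qquad B:=6Q\ln D=\frac{\eta^2\sqrt D}{4},\qquad R:=\big\lceil\sqrt D/8\big\rceil .
\end{equation}
A \emph{test} for $(P,K)$ is a function $f:[D]\to[0,1]$ of one of three kinds.
\begin{enumerate}
\item[(T1)] $f(\alpha)$ indicates that $F(\alpha)$ is a witness for $y$ at $\vv_\alpha$ in $g$. Here $F$ is simple, $y$ is a label, and $g$ is any network on a carrier of $F$. It need not be the network that defines $F$.
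\item[(T2)] $f(\alpha)$ indicates that $G(\alpha)\prec F(\alpha)$, where $F$ and $G$ are simple.
\item[(T3)] For some $\beta_1,\dots,\beta_R\in[D]$ and simple maps $G_1,\dots,G_R$,
\[
f(\alpha)=\min_{F\text{ simple}}\ \frac1R\,\big|\{r\in[R]:F(\beta_r)\ne G_r(\alpha)\}\big| .
\]
\end{enumerate}

\begin{lemma}\label{lem:split}
There is a split of $[D]$ into halves such that $|\E_{\Sigma_+}f-\E_{\Sigma_-}f|\le\eta$ for all $(P,K)$ with $PK\le Q$ and all tests $f$ for $(P,K)$.
\end{lemma}
\begin{proof}
We may assume $Q\ge1$. Then $22Q\le D$, $\ln D\le B$ and $R\le\sqrt D/4$. Fix $(P,K)$ with $PK\le Q$. We count the tests using Lemma~\ref{lem:count}.

In (T1), a renaming moves the carrier into $[K]\times[P]$ without changing the test. There are at most $e^B$ choices of $(U,F)$. For each, part (a) with $T_\alpha=F(\alpha)$ leaves at most $2e^B$ tests.

In (T2), a renaming that preserves the order on the union of the two carriers moves them into $[K]\times[2P]$. This leaves at most $e^{2B}$ tests.

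In (T3), a common renaming of $G_1,\dots,G_R$ does not change the test, because the minimum ranges over a class invariant under renamings. So all $R$ carriers may be taken in $[K]\times[RP]$, a set of size at most $RQ<D^2$. This leaves at most $D^Re^{RB}\le e^{2RB}$ tests.

There are at most $Q^2$ pairs $(P,K)$, and hence at most $4Q^2e^{2RB}\le4Q^2e^{\eta^2D/8}$ tests in total. Group $[D]$ into pairs. Independently for each pair, put a uniformly chosen member in $\Sigma_+$ and the other in $\Sigma_-$. By Hoeffding's inequality, a given test violates the claim with probability at most $2e^{-\eta^2D/4}$. Since $\eta^2D/8=3Q\sqrt D\ln D\ge8Q$, the total failure probability is at most $8Q^2e^{-8Q}<1$.
\end{proof}

We use this split from now on. In the next two lemmas we assume $PK\le Q$.

\subsection{Transporting Active Sets}

Consider an array of sets whose rows are simple maps. We show that its columns indexed by $\Sigma_-$ are, on average, about as close to simple as those indexed by $\Sigma_+$. The proof estimates the distance to simple maps from a few random rows, an idea from property testing \cite{ggr}.

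\begin{lemma}\label{lem:transfer}
Let $\Sigma\subseteq[D]$ be nonempty, let $G_\beta$ be simple for each $\beta\in\Sigma$, and define
\[
e(\alpha):=\min_{F\text{ simple}}\ \Pr_{\beta\in\Sigma}\big[F(\beta)\ne G_\beta(\alpha)\big].
\]
Then $|\E_{\Sigma_+}e-\E_{\Sigma_-}e|\le2\eta$.
\end{lemma}
\begin{proof}
Draw $\beta_1,\dots,\beta_R$ independently and uniformly from $\Sigma$. Let $\hat e$ be the test (T3) defined by these indices and by $G_{\beta_1},\dots,G_{\beta_R}$.

Fix $\alpha$, and put $V=\bigcup_{\beta\in\Sigma}G_\beta(\alpha)$, so that $|V|\le DP$. Let $V'$ consist of $P$ further names in each layer. A renaming that fixes $V$ pointwise moves the carrier of any given simple $F$ into $V\cup V'$. It does not change the set $\{\beta\in\Sigma:F(\beta)\ne G_\beta(\alpha)\}$. Since $|V\cup V'|\le(D+1)Q<D^2$, Lemma~\ref{lem:count}(b) shows that at most $e^B$ such sets occur.

By Hoeffding's maximal inequality, the largest amount by which the probability of one of these sets exceeds its empirical frequency has expectation at most $\sqrt{B/(2R)}\le\eta$. Also, the expectation of a minimum is at most the minimum of the expectations. Therefore
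\[
e(\alpha)-\eta\ \le\ \E\,\hat e(\alpha)\ \le\ e(\alpha)\qquad\text{for every }\alpha .
\]
Lemma~\ref{lem:split} applies to every outcome of $\hat e$, so
\[
\E_{\Sigma_-}e\ \le\ \E\,\E_{\Sigma_-}\hat e+\eta\ \le\ \E\,\E_{\Sigma_+}\hat e+2\eta\ \le\ \E_{\Sigma_+}e+2\eta .
\]
The opposite inequality is symmetric.
\end{proof}

A \emph{$j$-line} of a product set $\Omega\subseteq[D]^m$ is obtained by fixing all coordinates except $a_j$. A map $X$ from $\Omega$ to finite subsets of $\cN$ is \emph{$j$-simple} if, on each $j$-line, it agrees with some simple map of $a_j$. Let $\err_j(X,\Omega)$ be the least fraction of $\Omega$ on which $X$ must be changed to become $j$-simple. Different $j$-lines are disjoint, so this is the average of the corresponding fractions on the lines.

Note that $\Omega_{i-1}\cup\Omega_i$ is a product set whose $i$-th factor is $[D]$. Put
\[
\epsilon_i:=(3\cdot2^{i-1}-2)\,\eta,\qquad\text{so that}\quad\epsilon_1=\eta\quad\text{and}\quad\epsilon_{i+1}=2\epsilon_i+2\eta .
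\]

\begin{lemma}\label{lem:transport}
Let $X_0$ be defined on $\Omega_0$, with $\err_j(X_0,\Omega_0)\le\eta$ for all $j$. Then there are maps $X_1,\dots,X_m$ such that $X_i$ is defined and $i$-simple on $\Omega_{i-1}\cup\Omega_i$, and
\[
\Pr_{\Omega_{i-1}}[X_i\ne X_{i-1}]\le\epsilon_i .
\]
Likewise, let $Y_m$ be defined on $\Omega_m$, with $\err_j(Y_m,\Omega_m)\le\eta$ for all $j$. Then there are maps $Y_{m-1},\dots,Y_0$ such that $Y_{i-1}$ is defined and $i$-simple on $\Omega_{i-1}\cup\Omega_i$, and $\Pr_{\Omega_i}[Y_{i-1}\ne Y_i]\le\epsilon_{m+1-i}$.
\end{lemma}
\begin{proof}
We maintain the invariant that $\err_j(X_{i-1},\Omega_{i-1})\le\epsilon_i$ for all $j\ge i$. It holds for $i=1$.

On each $i$-line of $\Omega_{i-1}$, choose a simple map closest to $X_{i-1}$. Use it to define $X_i$ for all values $a_i\in[D]$. The invariant with $j=i$ gives $\Pr_{\Omega_{i-1}}[X_i\ne X_{i-1}]\le\epsilon_i$.

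Now let $j>i$. The triangle inequality gives $\err_j(X_i,\Omega_{i-1})\le2\epsilon_i$. Fix all coordinates other than $i$ and $j$. For $\beta\in\Sigma_+$, let $G_\beta(\alpha)$ be the value of $X_i$ at $a_i=\alpha$, $a_j=\beta$. Each $G_\beta$ is simple by construction. Applying Lemma~\ref{lem:transfer} with $\Sigma=\Sigma_+$ and averaging over the fixed coordinates, we obtain
\[
\err_j(X_i,\Omega_i)\ \le\ \err_j(X_i,\Omega_{i-1})+2\eta\ \le\ \epsilon_{i+1}.
\]
This restores the invariant. For the second statement, exchange the two signs and take the coordinates in the order $m,\dots,1$.
\end{proof}

\subsection{The Lower Bound for Feedforward Networks}

\begin{theorem}\label{thm:lower}
Consider the sample and radius of Section~\ref{sec:sample}, with the split of Lemma~\ref{lem:split} and with $\eta,Q$ as in \eqref{eq:params}. Let $h$ be any network with $K$ hidden layers, and let $P$ be a positive integer. Suppose that, at all but a fraction $\eta/(2m)$ of the sample, $h$ is $\nu$-robust and $P_\nu(h,\x)\le P$. Then
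\[
PK>Q\qquad\text{and}\qquad P>\sqrt{Q/2}.
\]
\end{theorem}
\begin{proof}
Call a sample point \emph{good} if it has both properties. Grouping the points by label and by position of the hole gives $2m$ groups of equal size. In each group, a fraction at least $1-\eta$ is good. Suppose for contradiction that $PK\le Q$.

\emph{The two extensions.} Define $X_0(a)=A(\z_a)$ on $\Omega_0$ and $Y_m(a)=A(\z_a)$ on $\Omega_m$. The $j$-lines of $\Omega_0$ correspond to the positive sample points $\x$ with hole $j$. By \eqref{eq:line} and Lemma~\ref{lem:witness}(a), $A(\z_a)$ is the active set of $h_{J_\nu(\x)}$ along the line of $\x$. Absorb the fixed blocks into the biases, and the factor $\lambda$ into the weights. This turns the reduced model into a network with input $\vv_{a_j}\in\R^L$, which has at most $P$ parameters if $\x$ is good. Hence $\err_j(X_0,\Omega_0)\le\eta$ for all $j$, and likewise $\err_j(Y_m,\Omega_m)\le\eta$. Take the maps $X_i$ and $Y_i$ from Lemma~\ref{lem:transport}.

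\emph{Three nearly constant probabilities.} For a word $a$ and finite sets $X,Y\subset\cN$, consider the statements
\begin{align*}
E_+&:\ X\text{ is a witness for }+1\text{ at }\z_a\text{ in }h,\\
E_-&:\ Y\text{ is a witness for }-1\text{ at }\z_a\text{ in }h,\\
E_\prec&:\ Y\prec X .
\end{align*}
For each such statement $E$, let $p_i(E)$ be its probability when $a$ is uniform in $\Omega_i$ and $(X,Y)=(X_i(a),Y_i(a))$. We go from $p_{i-1}(E)$ to $p_i(E)$ in three steps.
\begin{enumerate}
\item On $\Omega_{i-1}$, replace $X_{i-1}$ by $X_i$. The probability changes by at most $\epsilon_i$.
\item Keep the pair $(X_i,Y_{i-1})$ and replace $\Omega_{i-1}$ by $\Omega_i$. Both maps are $i$-simple, so on each $i$-line the indicator of $E$ is a test. For $E_\prec$ it has type (T2). For $E_\pm$ it has type (T1): if $U$ carries the relevant map on that line, take for $g$ the network $h_U$ with the fixed blocks and $\lambda$ absorbed as above. By Lemma~\ref{lem:split}, the probability changes by at most $\eta$.
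\item On $\Omega_i$, replace $Y_{i-1}$ by $Y_i$. The probability changes by at most $\epsilon_{m+1-i}$.
\end{enumerate}
Summing over $i$ gives
\begin{equation}\label{eq:gamma}
|p_0(E)-p_m(E)|\ \le\ \Gamma:=\sum_{i=1}^m(2\epsilon_i+\eta)\ \le\ 6(2^m-1)\,\eta .
\end{equation}

\emph{The contradiction.} Robustness at the good points and Lemma~\ref{lem:witness}(a) give $p_0(E_+)\ge1-\eta$ and $p_m(E_-)\ge1-\eta$. By \eqref{eq:gamma}, $E_+$ and $E_-$ hold together with probability at least $1-2\eta-\Gamma$, both for $i=0$ and for $i=m$.

For $i=0$, the set $X$ is the true active set. So whenever $E_+$ and $E_-$ both hold, Lemma~\ref{lem:witness} gives $Y\prec X$. For $i=m$, the true active set is $Y$, and the same lemma gives $X\prec Y$. Therefore
\[
p_0(E_\prec)\ge1-2\eta-\Gamma,\qquad p_m(E_\prec)\le2\eta+\Gamma .
\]
Applying \eqref{eq:gamma} to $E_\prec$ yields $1\le4\eta+3\Gamma<18\cdot2^m\eta<1$, which is absurd. Thus $PK>Q$.

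\emph{Removing the depth.} Take good points $\x$ and $\x'$ with different labels. If some layer were empty in both $J_\nu(\x)$ and $J_\nu(\x')$, its output would vanish at both points, and we would have $h(\x)=h(\x')$. Hence $K\le|J_\nu(\x)|+|J_\nu(\x')|\le2P$, and $2P^2\ge PK>Q$.
\end{proof}

\begin{corollary}\label{cor:lower}
For every $\tau>1$ there is $c_\tau>0$ such that the following holds for all large $n$. There are radii with $\rho^2/\nu^2=\tau$ and a $\rho$-separated binary sample of at most $n$ points, in dimension $O_\tau(\log n)$, such that every network that is $\nu$-robust on the sample satisfies
\[
P_\nu(h,\x)\ \ge\ c_\tau\max\left\{\frac{n^{1/(4\tau)}}{K\log n},\ \frac{n^{1/(8\tau)}}{\sqrt{\log n}}\right\}
\]
at a fraction at least $c_\tau$ of its points.
\end{corollary}
\begin{proof}
Take $m=\lfloor2\tau\rfloor+1$ and $\mu=\min\{1/(4m),\,1-2\tau/m\}$. Then $\tau\le m(1-\mu)/2$, as required for separation. Let $D$ be the largest even integer with $2m(D/2)^{m-1}\le n$. Since $m-1\le2\tau$, we have $Q=\Omega_\tau(n^{1/(4\tau)}/\log n)$. By Theorem~\ref{thm:lower}, more than a fraction $\eta/(2m)$ of the points have $P_\nu(h,\x)>\max\{Q/K,\sqrt{Q/2}\}$.
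\end{proof}

\subsection{Discussion}

\paragraph{Pointwise and Stable Sparsity}
The hard sample is easy to classify both robustly and sparsely. It suffices to detect the atoms and add up their signs.

\begin{proposition}\label{prop:shallow}
On the sample of Corollary~\ref{cor:lower}, consider the one-hidden-layer network
\[
g(\z)=\sum_{y=\pm1}y\sum_{i=1}^m\sum_{\alpha\in\Sigma_y}\sigma\Big(\tfrac1w\langle\vv_\alpha,\z[i]\rangle-\tfrac12\Big),
\]
where $\z[i]$ is the $i$-th block. At every sample point $\x$, the network is $(\rho/2)$-robust, and fewer than $6\tau$ neurons are active at each point of $\cB_{\rho/2}(\x)$. Moreover, $|J_{\nu/3}(\x)|\le2\tau$.
\end{proposition}

The proof is in Appendix~\ref{app:shallow}. At radius $\nu$, the adversary can activate any one of the $D$ detectors attached to the hole. For $\tau\ge4$ this never changes the prediction, but none of these detectors can be deleted. Theorem~\ref{thm:lower} shows that no redesign of the network avoids a cost polynomial in $D$.

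\paragraph{Consequences for SLL Analysis}
By \eqref{eq:sll}, Corollary~\ref{cor:lower} limits the sparsity levels in the certificate of \cite{ms22} at radius $\nu$. It limits those in their robust generalization bound in the same way, for networks that fit the sample robustly. Neither sharper bounds on pre-activations nor a regularizer that promotes stable neurons can get past this limit. The result concerns the dimensions of the reduced model. It does not exclude a large reduced model with small operator norms.

\paragraph{Comparison to Related Work}
Lower bounds for robust memorization concern the width or parameter count of the \emph{whole} network \cite{li22,egosi,kim}. In particular, $\Omega(\sqrt n)$ parameters are needed at every ratio $\nu/\rho$ \cite{kim}. Such bounds do not pass to reduced models, which are much smaller for large $\tau$ by Theorem~\ref{thm:upper} below.

Work on sparsely activated networks \cite{koyuncu,adkm,li26} counts the neurons active at one input at a time. Li et al.\ \cite{li26} observe that a bias-free one-hidden-layer network with at most $k$ active neurons at every point of a ball around the origin has at most $2k$ nonzero neurons. They also show that biases remove this obstruction. We know of no earlier lower bound on the reduced size that is polynomial in $n$, holds in logarithmic dimension, and applies to unrestricted networks.

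\section{Networks with Small Reduced Models}\label{sec:upper}

A network that devotes one neuron to each sample point has a large reduced model wherever the sample is dense. We avoid this by first testing proximity to a few random sample points, and letting a successful test switch off the finer tests. The sampling hierarchy is that of Thorup and Zwick \cite{tz}, and the resulting trade-off resembles the sparse covers of Awerbuch and Peleg \cite{ap}. Our task is to realize it in a ReLU network so that the finer tests stay off on an entire ball.

\subsection{A Hierarchy of Proximity Tests}

\begin{lemma}\label{lem:hier}
Let $\cX\subset\R^d$ be a finite set containing the sample points, with a metric $\dist$. Let $t\ge1$ be an integer and $\Delta>0$. Suppose that sample points with different labels satisfy $\dist(\x,\x')>t\Delta$.

Let $\psi:\R^d\to\R^q$ be a ReLU layer with $q\ge d$ neurons. Suppose that for each sample point $\uu$ and each $0\le j<t$ there is a function $f_{j,\uu}(\z)$, affine in $\psi(\z)$, such that for all $\x\in\cX$ and $\z\in\cB_\nu(\x)$,
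\begin{align}
\dist(\x,\uu)\le j\Delta\ &\Longrightarrow\ f_{j,\uu}(\z)\ge1,\label{eq:near}\\
f_{j,\uu}(\z)>0\ &\Longrightarrow\ \dist(\x,\uu)\le(j+1)\Delta .\label{eq:far}
\end{align}
Then some network with $2t+1$ hidden layers is $\nu$-robust on the sample and satisfies
\[
P_\nu(h,\x)=O\big(tq^2+tq\,n^{1/t}\ln(2t|\cX|)\big)\qquad\text{for all }\x\in\cX .
\]
\end{lemma}
\begin{proof}
Put $\kappa=n^{1/t}$ and $\xi=\ln(2t|\cX|)\ge1$. Let $N_j(\x)$ be the set of sample points $\uu$ with $\dist(\x,\uu)\le j\Delta$.

\emph{The centers.} For $0\le j<t$, form $C_j$ by including each sample point independently with probability $\kappa^{-j}$. Thus $C_0$ is the whole sample. Set $C_t=\emptyset$. We claim that for some outcome, for all $\x\in\cX$ and $0\le j<t$,
\begin{equation}\label{eq:centers}
C_{j+1}\cap N_{j+1}(\x)\ne\emptyset\qquad\text{or}\qquad|C_j\cap N_{j+1}(\x)|\le6\kappa\xi .
\end{equation}
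If $|N_{j+1}(\x)|>\kappa^{j+1}\xi$, then $j+1<t$, and the first alternative fails with probability at most $e^{-\xi}$. Otherwise $|C_j\cap N_{j+1}(\x)|$ has mean at most $\kappa\xi$. By Chernoff's bound, the second alternative then fails with probability at most $2^{-6\kappa\xi}\le e^{-\xi}$. The claim follows because $t|\cX|e^{-\xi}=1/2$.

\emph{The network.} Let $M\ge1$ bound all the $f_{j,\uu}$ from above on $\bigcup_{\x\in\cX}\cB_\nu(\x)$. The first layer computes $\psi$. Later layers copy $\psi$ and two counters $c_+,c_-$, which start at zero. All of these values are nonnegative, so one neuron copies each. For $j=t-1,\dots,0$, stage $j$ has two layers. The first contains the test neurons
\[
\sigma\big(f_{j,\uu}(\z)-M^{t-j}(c_++c_-)\big),\qquad\uu\in C_j .
\]
The second adds the output of each test neuron to the counter for the label of $\uu$. The output of the network is $c_+-c_-$.

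Fix $\x\in\cX$ and $\z\in\cB_\nu(\x)$, and suppose that $C_j\cap N_j(\x)\ne\emptyset$. If the counters sum to $c$ before stage $j$, then by \eqref{eq:near} their sum after that stage is at least
\begin{equation}\label{eq:counter}
c+\sigma(1-M^{t-j}c)\ \ge\ M^{-(t-j)} .
\end{equation}

\emph{Robustness.} Let $\x$ be a sample point. Then $\x\in C_0\cap N_0(\x)$, so the final sum of the counters is positive by \eqref{eq:counter}. By \eqref{eq:far}, every active test neuron has $\dist(\x,\uu)\le t\Delta$, so $\uu$ has the label of $\x$. The other counter therefore stays zero, and the prediction at $\z$ is correct.

\emph{Reduced size.} Consider stage $j$ and any $\x\in\cX$. Under the first alternative in \eqref{eq:centers}, inequality \eqref{eq:counter} applies to stage $j+1$. Each test neuron of stage $j$ then has pre-activation at most $M-M^{t-j}M^{-(t-j-1)}=0$, throughout the ball. Under the second alternative, \eqref{eq:far} shows that at most $6\kappa\xi$ test neurons of stage $j$ are active anywhere in the ball.

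The layers of the reduced model thus alternate between at most $q+2$ and at most $q+2+6\kappa\xi$ neurons. This gives the stated size.
\end{proof}

\subsection{Binary and Real-Valued Samples}

\begin{theorem}\label{thm:upper}
Consider a $\rho$-separated sample of $n$ points in $\R^d$ and an integer $t\ge1$. In each of the following cases, some network with $2t+1$ hidden layers is $\nu$-robust on the sample and has
\[
P_\nu(h,\x)=O\big(tq^2+tq\,n^{1/t}\ln(2tn)\big)
\]
at every sample point.
\begin{enumerate}
\item[(a)] The sample is binary, $t<\rho^2/\nu^2$, and $q=2d$.
\item[(b)] The sample lies in the unit ball, $t<\rho/\nu$, and $q=d\lceil4\sqrt d/\gamma\rceil$ with $\gamma=\rho/t-\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:hier} with $\cX$ equal to the set of sample points.

(a) We round the input softly, which maps a Euclidean ball into an $\ell_1$ ball. Let
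\[
\phi(s)=\sigma(2s-\tfrac12)-\sigma(2s-\tfrac32)\in[0,1],
\]
and let $\psi$ consist of these two neurons for each coordinate. Since $2s-\frac12\le2s^2$ and $1-\phi(s)=\phi(1-s)$, we have $|\phi(s)-x|\le2(s-x)^2$ for $x\in\{0,1\}$. Applying $\phi$ entrywise gives
\[
\|\phi(\z)-\x\|_1\le r:=2\nu^2\qquad\text{for binary $\x$ and }\z\in\cB_\nu(\x).
\]
For binary $\uu$, the function $\ell_\uu(\z)=\|\phi(\z)-\uu\|_1$ is affine in $\psi(\z)$. It differs from $\dist(\x,\uu):=\|\x-\uu\|_1$ by at most $r$. Points with different labels have $\dist\ge4\rho^2>2rt$. Choose $\Delta$ with $2r<\Delta<4\rho^2/t$. Then
\[
f_{j,\uu}:=\frac{(j+1)\Delta-r-\ell_\uu}{\Delta-2r}
\]
satisfies \eqref{eq:near} and \eqref{eq:far}.

(b) Let $\dist$ be the Euclidean distance and $\Delta=2\nu+\gamma$, so that $t\Delta=t\nu+\rho<2\rho$. Since $\nu<\rho\le1$, all perturbed inputs lie in $[-2,2]^d$. Divide $[-2,2]$ into $\lceil4\sqrt d/\gamma\rceil$ equal intervals. Let $\psi$ consist of the neurons $\sigma(z_i-s)$, where $s$ ranges over their left endpoints.

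The piecewise linear interpolant of $z_i^2$ on this grid exceeds $z_i^2$ by between $0$ and $\gamma^2/(4d)$. On $[-2,2]^d$, both this interpolant and $z_i$ are affine in $\psi(\z)$. So there is a function $\ell_\uu$, affine in $\psi$, with $0\le\ell_\uu(\z)-\|\z-\uu\|_2^2\le\gamma^2/4$ there. Put
\[
f_{j,\uu}:=2\gamma^{-2}\big((j\Delta+\nu+\gamma)^2-\ell_\uu\big).
\]
If $\dist(\x,\uu)\le j\Delta$, then $\|\z-\uu\|_2\le j\Delta+\nu$ and $f_{j,\uu}(\z)\ge3/2$. If $f_{j,\uu}(\z)>0$, then $\|\z-\uu\|_2<j\Delta+\nu+\gamma$, and so $\dist(\x,\uu)<(j+1)\Delta$.
\end{proof}

We can now combine the two bounds. Define the cost of a sample at radius $\nu$ as the minimum of $K\max_\x P_\nu(h,\x)$ over networks that are $\nu$-robust on it, where $\x$ ranges over the sample. Let $P^\star(n,\tau)$ be the largest cost over all radii $\nu$ and all $\sqrt\tau\nu$-separated binary samples of at most $n$ points, in dimension at most $\log^2n$.

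\begin{corollary}
For every fixed $\tau>1$, as $n\to\infty$,
\[
n^{\frac1{4\tau}-o(1)}\ \le\ P^\star(n,\tau)\ \le\ n^{\frac1{\lceil\tau\rceil-1}+o(1)}\ \le\ n^{\frac2\tau+o(1)} .
\]
If the factor $K$ is omitted from the cost, the same holds with $8\tau$ in place of $4\tau$.
\end{corollary}
\begin{proof}
Use Corollary~\ref{cor:lower}, and Theorem~\ref{thm:upper}(a) with $t=\lceil\tau\rceil-1\ge\tau/2$.
\end{proof}

\subsection{Discussion}\label{sec:disc2}

\paragraph{Other Norms}
Both bounds for binary samples extend to perturbations and separation measured in $\ell_p$, for $1\le p<\infty$. The proof of Theorem~\ref{thm:lower} uses the radius only through the inclusion $\z_a\in\cB_\nu(\x)$. Take $\lambda=1$ and $\nu^p=w$. By \eqref{eq:sep}, the sample is then $\rho$-separated whenever $(\rho/\nu)^p\le2^{1-p}(m-1)(1-\mu)$.

In Theorem~\ref{thm:upper}(a), let $\phi(s)$ be $\frac12+p(s-\frac12)$ clipped to $[0,1]$. This line is tangent to the convex function $2^{p-1}|s|^p$, so we may take $r=2^{p-1}\nu^p$ and any integer $1\le t<(\rho/\nu)^p$. The optimal exponent is therefore $\Theta_p((\nu/\rho)^p)$.

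For $p=1$ we obtain the leading constant, provided that small reduced models are required at every vertex of the cube. The proof is in Appendix~\ref{app:l1}.

\begin{proposition}\label{prop:l1}
Measure distances in $\ell_1$ and fix $\theta=\rho/\nu>1$. Every $\rho$-separated binary sample of $n$ points has a $\nu$-robust network with
\[
K\max_{\x\in\{0,1\}^d}P_\nu(h,\x)=O_\theta\big(d^2\,n^{1/(\lceil\theta\rceil-1)}\big).
\]
For all large $n$, there are such radii and a $\rho$-separated binary sample of at most $n$ points, with $d=O_\theta(\log n)$, on which this quantity is $\Omega_\theta(n^{1/(\lfloor\theta\rfloor+1)}/\log n)$ for every $\nu$-robust network.
\end{proposition}

\paragraph{Comparison to Related Work}
Constructions for robust memorization minimize the width \cite{egosi} or the total number of parameters \cite{kim}. Ours has at least $n$ neurons, but few of them take part in the computation on any one ball.

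An exponent of order $1/c^2$ also governs hashing methods for Euclidean near neighbor search with approximation factor $c$ \cite{alrw}. Polynomial lower bounds on the query time for that problem are known in restricted models \cite{alrw}, while the cell-probe bounds of \cite{ptw} are strong for few probes. Our cost is different, since it charges for everything used on a whole ball of inputs. This is what permits a polynomial lower bound at arbitrary depth.

\section{Conclusions}\label{sec:concl}

For binary data, the smallest reduced model that a robust ReLU network can guarantee has size $n^{\Theta(\nu^2/\rho^2)}$, up to factors polynomial in the dimension. This limits the reduction available to any method that deletes stably inactive neurons, even on tasks that need only a constant number of active neurons at each input.

Three questions remain. We have not found the constant in the Euclidean exponent. For real-valued data, the exponent lies between the orders $\nu^2/\rho^2$ and $\nu/\rho$. Finally, Theorem~\ref{thm:upper} concerns the neurons that are truly inactive. Its networks have large weights, and we do not claim that the norm-based procedure of \cite{ms22} detects those neurons. The optimal exponent for that particular procedure may be larger.

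\appendix
\section{Missing Proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:atoms}}\label{app:atoms}
Form each atom by concatenating $w$ independent, uniformly chosen standard basis vectors of $\R^{\lceil2/\mu\rceil}$. The inner product of two atoms is binomial with mean at most $\mu w/2$. By Chernoff's bound, it exceeds $\mu w$ with probability at most $e^{-\mu w/6}\le D^{-2}$. There are fewer than $D^2$ pairs. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
We use the following form of Warren's bound \cite[Theorem~8.3]{ab}. If $p_1,\dots,p_N$ are real polynomials of degree at most $r\ge1$ in $P\le N$ variables, then the vector $(\mathbf 1[p_i>0])_{i\le N}$ takes at most $2(2eNr/P)^P$ values.

(a) Regard the parameters of $g$ as $P$ variables, adding dummy variables if necessary. Fix, for every $\alpha$, which neurons of $g_{T_\alpha}$ are active at $\vv_\alpha$ in the layers before layer $k$. The pre-activations of layer $k$ at the $D$ inputs are then given by at most $DP$ fixed polynomials of degree at most $K+1$. They have at most
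\[
2\big(2eD(K+1)\big)^P\le(8eKD)^P\le D^{2P}
\]
sign patterns. Multiplying over the hidden layers and the output gives $D^{2P(K+1)}\le D^{4PK}$.

(b) There are at most $(|V|+1)^P\le D^{2P}$ choices of $U$. For each of them, apply (a) with all $T_\alpha=U$. \qed

\subsection{Proof of Proposition~\ref{prop:shallow}}\label{app:shallow}
Put $t=m-1\le2\tau$, and divide inputs and radii by $\sqrt w$. In these units, $\nu<1$ and $\rho^2\le t/2$. The neurons of $g$ have bias $-1/2$ and unit weight vectors, whose pairwise inner products lie in $[0,\mu]$. Also $\mu\le1/(4m)\le1/12$, since $m\ge3$.

Fix a sample point $(\x,y)$. The $t$ neurons that correspond to its atoms have pre-activation $1/2$ at $\x$, orthogonal weight vectors, and output weight $y$. Call all other neurons \emph{foreign}. Their pre-activations at $\x$ are at most $\mu-1/2\le-5/12$. They remain inactive within distance $5/12>\nu/3$, so $|J_{\nu/3}(\x)|=t$.

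Now let $\|\bdel\|_2\le\rho/2$, so that $\|\bdel\|_2^2\le t/8$. For a foreign neuron $j$, let $c_j$ be the inner product of its weight vector with $\bdel$. By Gershgorin's theorem, any set $T$ of at most $2t$ foreign neurons satisfies
\[
\sum_{j\in T}c_j^2\le(1+2t\mu)\|\bdel\|_2^2\le\frac{3t}{16}.
\]
A foreign neuron active at $\x+\bdel$ has $c_j>5/12$. Since $2t(5/12)^2>3t/16$, there are fewer than $2t$ of them. So fewer than $3t\le6\tau$ neurons are active in total.

The inequality $\sigma(c-\frac5{12})\le\frac35c^2$ shows that the foreign outputs sum to at most $9t/80$. By Cauchy--Schwarz, the outputs of the other $t$ neurons sum to at least $t/2-\sqrt t\,\|\bdel\|_2$. Thus
\[
y\,g(\x+\bdel)\ \ge\ t\Big(\frac12-\frac1{\sqrt8}-\frac9{80}\Big)>0,
\]
which proves robustness. \qed

\subsection{Proof of Proposition~\ref{prop:l1}}\label{app:l1}
For the upper bound, use the case $p=1$ of the construction in Section~\ref{sec:disc2}, with $t=\lceil\theta\rceil-1$. Conditions \eqref{eq:near} and \eqref{eq:far} hold for every binary $\x$, so Lemma~\ref{lem:hier} applies with $\cX=\{0,1\}^d$.

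For the lower bound, use the sample of Section~\ref{sec:sample} with
\[
m=\lfloor\theta\rfloor+2,\qquad\mu=1-\frac{\theta}{m-1},\qquad\lambda=1,\qquad\nu=w,
\]
and the largest even $D$ with $2m(D/2)^{m-1}\le n$. By \eqref{eq:sep}, it is $\theta\nu$-separated in $\ell_1$. Put $Q'=D/(200m^2\ln D)$, which is at least $1$ for large $n$.

Consider the functions $\alpha\mapsto\mathbf 1[g(\vv_\alpha)>0]$, where $g$ has $K$ hidden layers and at most $P$ parameters, with $PK\le Q'$. After a renaming, the neurons of $g$ lie in $[K]\times[P]$. By Lemma~\ref{lem:count}(a), there are at most $(Q')^2D^{6Q'}$ such functions. Choose the split at random as in Lemma~\ref{lem:split}. The averages of a given function on the two halves differ by more than $1/(2m)$ with probability at most $2e^{-D/(16m^2)}=2D^{-12.5Q'}$. So some split balances all of them to within $1/(2m)$.

Suppose that $h$ is $\nu$-robust on this sample and that $K\,P_\nu(h,\x)\le Q'$ at every vertex of the cube. For each $i$-line of $[D]^m$, the points $\z_a$ lie in the ball around the vertex obtained by zeroing block $i$. Along that line, the prediction of $h$ is therefore one of the functions above. Hence $\Pr_{\Omega_i}[h(\z_a)>0]$ changes by at most $1/(2m)$ from $i-1$ to $i$. But robustness makes it equal to $1$ for $i=0$ and to $0$ for $i=m$, a contradiction. Finally, $Q'=\Omega_\theta(n^{1/(m-1)}/\log n)$. \qed

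\end{document}
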